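# Accelerated gradient descent: Sharp bounds and a failure of convergence for coordinatewise restarts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moursi, Pavlovic and Vavasis proved that the gradient restart heuristic keeps the $O(1/k^2)$ bound of accelerated gradient descent in dimension one. In higher dimensions they proposed restarting each coordinate separately, and observed that this works well on a nearly separable function. We determine what this method guarantees. Suppose that $f$ is $L$-smooth and is the sum of a separable convex function and a $\gamma$-smooth convex function. In every dimension $n\ge2$ the worst-case error is $\Theta(LD^2/k^2+\sqrt{L\gamma}\,D^2/k)$, where $D$ is the diameter of the initial level set. Under quadratic growth with an unknown constant $\mu$, the worst-case time to halve the error is $\Theta(\sqrt{L/\mu}+\sqrt{L\gamma}/\mu)$. The method also accelerates, up to logarithms, whenever an unknown diagonal scaling makes $f$ well conditioned. Without bounded level sets it can fail altogether: for every $\gamma\in(0,L]$ we construct a $\gamma$-smooth convex function on $\mathbb R^5$ that has a minimizer, but on which the function values do not converge to the minimum.

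## 1. Introduction

Nesterov's accelerated gradient descent (AGD) [13] takes each gradient step from an extrapolated point. The weight on the extrapolation increases with time. This produces the optimal $O(1/k^2)$ rate, but it also makes the iterates overshoot and oscillate.

O'Donoghue and Candès [14] suggested discarding the momentum whenever the last step has a positive inner product with the gradient. Their test is widely used because it needs no parameters and no function values. Moursi, Pavlovic and Vavasis [12] showed that in one variable it preserves, and improves, the classical bound. They then proposed running their one-dimensional algorithm along all coordinates in parallel. For separable functions this inherits their guarantee. For a nearly separable function they reported that it did much better than the original test.

Recall that a differentiable function is *$L$-smooth* if its gradient is $L$-Lipschitz. Unless stated otherwise, we assume that

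$$f:\mathbb R^n\to\mathbb R\text{ is convex and }L\text{-smooth, and has a minimizer }x^*,\tag{1}$$

and we write $f^*=f(x^*)$.

In this paper we analyze the coordinatewise method for arbitrary $n$, without separability. The usual potential function of AGD is unavailable, since every coordinate has its own clock. Theorems 6 and 9 give matching upper and lower bounds in terms of the coupling between coordinates. Theorem 7 covers strong coupling when the ill-conditioning is due to the scaling of the variables. Theorem 10 shows that under (1) alone the method need not converge in function value, however weak the coupling.

## 2. Framework and Related Works

We consider the problem $\min_{x\in\mathbb R^n}f(x)$. With $t_k=(k+2)/2$ and $y_0=x_0$, classical AGD is

$$x_{k+1}=y_k-\tfrac1L\nabla f(y_k),\qquad y_{k+1}=x_{k+1}+\tfrac{k}{k+3}(x_{k+1}-x_k),$$

and it satisfies

$$f(x_k)-f^*\le \frac{2L\|x_0-x^*\|^2}{(k+1)^2}.\tag{2}$$

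A superscript $i$ denotes a coordinate, and $\mathbf 1=(1,1)$. The letters $c,C$ denote positive absolute constants whose values may change.

**Definition 1.** Let $\gamma\in[0,L]$. We call $f$ *$\gamma$-nearly separable* if $f(x)=\sum_i\phi_i(x^i)+h(x)$, where each $\phi_i$ is convex and $h$ is convex and $\gamma$-smooth.

Separable functions have $\gamma=0$, and every function in (1) is $L$-nearly separable. The algorithm is told neither $\gamma$ nor the decomposition. For linear rates we use the growth condition

$$f(x)-f^*\ge\tfrac\mu2\|x-x^*\|^2\qquad(x\in\mathbb R^n),\tag{3}$$

which holds when $f$ is $\mu$-strongly convex. We need the following standard facts.

**Fact 2 (see [4, Chapters 12 and 18]).**

(i) If $f$ is convex and $L$-smooth, then
$$f(x)\ge f(y)+\langle\nabla f(y),x-y\rangle+\tfrac1{2L}\|\nabla f(x)-\nabla f(y)\|^2 .$$
Hence $\|\nabla f(x)-\nabla f(y)\|^2\le L\langle\nabla f(x)-\nabla f(y),x-y\rangle$.

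(ii) Let $\gamma>0$ and let $\psi:\mathbb R^n\to\mathbb R$ be convex. Its Moreau envelope $\operatorname{env}\psi(y)=\min_x\{\psi(x)+\frac\gamma2\|x-y\|^2\}$ is convex and $\gamma$-smooth, with the same minimizers and minimum value as $\psi$. Moreover, $g=\nabla\operatorname{env}\psi(y)$ if and only if $g\in\partial\psi(y-g/\gamma)$.

(iii) Every convex, Lipschitz, $\gamma$-smooth function is the envelope of a convex Lipschitz function.

### 2.1. Restarts

The gradient test of [14] restarts all coordinates when $\langle\nabla f(y_k),x_{k+1}-x_k\rangle>0$. Bao, Chen, Li and Shen [2] proved that it converges linearly on strongly convex functions, but their rate is not the accelerated one. Bao, Chen, Li and Sun [3] showed that it may never fire, and Hinder and Lubin [10] gave an example on which it performs poorly. These two discrete-time examples are both separable, which is one reason to test coordinates individually.

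Other schemes obtain guarantees by changing the rule. Giselsson and Boyd [8] keep an $O(1/k^2)$ rate by not resetting $t_k$. The methods in [1, 7, 10, 17] adapt to unknown growth by monitoring progress or by searching over schedules.

Coordinatewise sign tests also appear in Rprop [15] and in cautious optimizers [11]. Prescribed blockwise restart periods are studied on a linearized model in [16]. These works concern different iterations. The closest result to ours is the separable guarantee of [12]. We know of no earlier convergence theorem for that method on nonseparable functions.

Several of our tools are standard. Energies with a kinetic term are used in [6], and smoothed maxima are used for lower bounds in [9]. Appendix C uses the dyadic argument of Rademacher and Menshov. Bolte and Pauwels [5] give smooth convex counterexamples for other methods, by a different construction.

## 3. Contributions

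The method proposed in [12] is as follows. We call $a_k^i$ the *age* of coordinate $i$.

> **Algorithm 1: AGD with coordinatewise restarts**
>
> **Input:** $x_0\in\mathbb R^n$.
>
> **Initialization:** $y_0=x_0$ and $a_0=0$.
>
> **General step:** For $k\ge0$, set $x_{k+1}=y_k-\frac1L\nabla f(y_k)$. Then, for each $i$:
>
> If $\partial_if(y_k)\,(x_{k+1}^i-x_k^i)\le0$, set
> $$y_{k+1}^i=x_{k+1}^i+\frac{a_k^i}{a_k^i+3}(x_{k+1}^i-x_k^i),\qquad a_{k+1}^i=a_k^i+1.$$
> Else restart coordinate $i$: set $y_{k+1}^i=x_{k+1}^i$ and $a_{k+1}^i=0$.

Dividing $f$ by $L$ does not change the iterates, so **we take $L=1$ in all propositions and proofs**. Set

$$g_k=\nabla f(y_k),\quad w_k=y_k-x_k,\quad v_k=x_{k+1}-x_k=w_k-g_k,\quad u_k=y_{k+1}-y_k=w_{k+1}-g_k .$$

We drop the superscript when discussing a single coordinate. Define the dissipation of a coordinate and, for $k\ge1$, the total energy by

$$d_k=g_k^2-g_kv_k+v_k^2-w_{k+1}^2,\qquad E_k=f(y_{k-1})-\tfrac12\|g_{k-1}\|^2-f^*+\tfrac13\|w_k\|^2 .$$

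**Proposition 3.** We have $E_1\le f(x_0)-f^*$, and for $k\ge1$,

$$f(x_k)-f^*+\tfrac13\|w_k\|^2\le E_k,\qquad \sum_i d_k^i\le3(E_k-E_{k+1}).\tag{4}$$

In each coordinate the following hold.

(i) $g_kw_{k+1}\le0$, $\ |g_kv_k|\le d_k$, and $|g_ku_k|=g_k^2+|g_kw_{k+1}|\le2d_k$.

(ii) If $g_kw_k>0$, then $w_k^2\le4d_k$.

(iii) If $g_kw_k\le0$, then there is no restart, $|v_k|=|w_k|+|g_k|$, and $w_{k+1}^2\ge w_k^2-d_k$.

*Proof.* The bound on $E_1$ holds because $w_1=0$. The first inequality in (4) is the descent lemma. Fact 2(i), applied to $y_{k-1}=x_k+g_{k-1}$ and $y_k=x_{k+1}+g_k$, gives

$$f(y_{k-1})-\tfrac12\|g_{k-1}\|^2\ge f(y_k)-\tfrac12\|g_k\|^2-\langle g_k,v_k\rangle .$$

Since $d_k=w_k^2-w_{k+1}^2-3g_kv_k$, the second inequality in (4) follows.

At a restart we have $w_{k+1}=0$ and $g_kv_k>0$, so
$$d_k=g_k^2-g_kv_k+v_k^2\ge\max\{|g_kv_k|,\tfrac34g_k^2,\tfrac14w_k^2\}.$$
At any other step $w_{k+1}$ lies between $0$ and $v_k$, and $d_k=g_k^2+|g_kv_k|+(v_k^2-w_{k+1}^2)$. At such a step $g_kw_k>0$ forces $|w_k|\le|g_k|$. These two cases give (i)–(iii). ∎

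The next proposition describes a coordinate that dissipates little. It cannot have a persistent large gradient, and it keeps any large momentum that it has.

**Proposition 4.** Fix a coordinate and an integer $\ell\ge1$. Let $\delta=\sum_{j=k}^{k+\ell-1}d_j$ and $\eta=4\sqrt\delta/\ell$.

(i) The numbers $g_k,\dots,g_{k+\ell-1}$ are not all below $-\eta$, and not all above $\eta$.

(ii) If $w_k^2>5\delta$, then $g_jw_j\le0$ for $k\le j<k+\ell$. Moreover, $w_k,\dots,w_{k+\ell}$ have the same sign, and their squares are at least $\frac45w_k^2$.

*Proof.* (i): Suppose that all these gradients are below $-\eta$. Proposition 3 gives $w_{j+1}\ge0$ throughout, and no restart occurs after step $k$. Hence $a_j\ge j-k-1$, and induction gives $w_{j+1}\ge\eta(j-k-1)/4$. Thus $u_j>\eta(j-k+3)/4$ and $\sum_j|g_ju_j|>\eta^2\ell^2/8=2\delta$. This contradicts Proposition 3(i). The other case is symmetric.

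(ii): Inductively, $w_j^2\ge w_k^2-\sum_{l=k}^{j-1}d_l>4\delta\ge4d_j$. Proposition 3(ii) then gives $g_jw_j\le0$, and Proposition 3(iii) continues the induction. ∎

The difficulty in higher dimensions is that moving one coordinate can restart another. Our key estimate limits this interference.

**Proposition 5.** If $f$ is $\gamma$-nearly separable, then for every $s\ge1$,

$$\sum_{k\ge s}\|\nabla h(y_{k+1})-\nabla h(y_k)\|^2\le78\,\gamma^{3/2}E_s .$$

*Proof.* See Appendix A. ∎

We can now state the upper bounds. Let $D$ be the diameter of $\{x:f(x)\le f(x_0)\}$.

**Theorem 6 (nearly separable functions).** Let $f$ be $\gamma$-nearly separable, and let $(x_k)$ be generated by Algorithm 1.

(i) If $D<\infty$, then for all $k\ge1$,
$$f(x_k)-f^*\le C\Big(\frac{L}{k^2}+\frac{\sqrt{L\gamma}}{k}\Big)D^2 .$$

(ii) If (3) holds and $\varepsilon\in(0,1)$, then $f(x_k)-f^*\le\varepsilon\,(f(x_0)-f^*)$ for all
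$$k\ge C\Big(\sqrt{\frac L\mu}+\frac{\sqrt{L\gamma}}\mu\Big)\log\frac2\varepsilon .$$

*Proof.* See Appendix B. ∎

The heuristic therefore has the accelerated complexity $O(\sqrt{L/\mu}\log(1/\varepsilon))$ whenever $\gamma=O(\mu)$, without knowing $\mu$. The modified Hinder–Lubin function in [12, Appendix F] has the form in Definition 1, so the theorem applies to that experiment.

The next result allows $\gamma$ to be comparable to $L$. We write $\|x\|_M^2=\langle x,Mx\rangle$.

**Theorem 7 (badly scaled functions).** Let $f$ be $\mu$-strongly convex and set $\kappa=L/\mu$. Suppose that $f-\frac12\|\cdot\|_M^2$ and $\frac K2\|\cdot\|_M^2-f$ are convex for some positive diagonal matrix $M$ and some $K\ge1$. Then, for $\varepsilon\in(0,1)$, Algorithm 1 satisfies $f(x_k)-f^*\le\varepsilon\,(f(x_0)-f^*)$ for all

$$k\ge CK^{3/4}\sqrt\kappa\,\log^{3/2}(2\kappa)\,\log\frac2\varepsilon .$$

*Proof.* See Appendix C. ∎

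Both of our negative results come from one mechanism. Two coordinates descend a common slope inside a narrow corridor. The older one is faster, so it overtakes the other, meets the wall, and is restarted. The roles then reverse, and neither coordinate ever gains much speed. Call $b\in[0,\infty)^2$ *balanced* if neither entry exceeds twice the other.

**Proposition 8.** There is an absolute integer $A$ with the following property. For every positive multiple $m$ of $5$, with $P=Am$, there is a convex function $F:\mathbb R^2\to\mathbb R$, unbounded below, such that:

(i) $F$ is $(1/m)$-smooth, $m^{-2}$-nearly separable and $6$-Lipschitz, and $\langle\nabla F(z),b\rangle\le-\frac12\langle\mathbf 1,b\rangle$ for all $z$ and all balanced $b$.

(ii) $\nabla F$ is constant, with negative entries, on $\{\|z\|\le6\}$, and $\nabla F(t\mathbf 1)=-\mathbf 1$ for $t\ge P^2$.

(iii) Algorithm 1, applied to $F$ from $0$ with $L=1$, has $0\le v_k^i,w_k^i\le P$ and $a_k^i<2P$ for all $k$ and $i$.

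*Proof.* See Appendix D. ∎

**Theorem 9 (sharpness).** Let $n\ge2$, $\gamma\in[0,L]$ and $0<\mu\le L/6$. There are a $\gamma$-nearly separable $f$ satisfying (1) and (3), and a point $x_0\ne x^*$, for which Algorithm 1 has

$$f(x_k)-f^*\ge\tfrac12\big(f(x_0)-f^*\big)\qquad\text{for all }k\le c\Big(\sqrt{\frac L\mu}+\frac{\sqrt{L\gamma}}\mu\Big).$$

Consequently, Theorem 6(i) is sharp up to an absolute constant for every $k$ and $\gamma$.

*Proof.* It suffices to treat $n=2$, since further coordinates can be given the function $t^2/2$ and started at zero. Set $\Lambda=1/(3\mu)\ge2$ and $\vartheta(t)=(|t|-\Lambda)_+^2/(2\Lambda)$. Take $x_0=0$ and $f(z)=F(z)+\sum_i\vartheta(z^i)$. Here $F$ is either $-\langle\mathbf 1,\cdot\rangle$ or the function in Proposition 8 with $m=5\lceil\gamma^{-1/2}\rceil$. We allow the second choice only when $\gamma>0$ and $P^2\le2\Lambda$.

In both cases $f$ is $1$-smooth and $\gamma$-nearly separable, and $x^*=2\Lambda\mathbf 1$. Condition (3) follows from the convexity of $F$ and the inequality $|\vartheta'(t)-\vartheta'(2\Lambda)|\ge|t-2\Lambda|/(3\Lambda)$. Also $f(0)-f^*\ge F(0)-F(\Lambda\mathbf 1)\ge\Lambda$.

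While $x_k$ and $y_k$ stay within $\Lambda/12$ of the origin, they are the iterates for $F$, and $f(x_k)\ge f(0)-\Lambda/2$. This lasts $c\sqrt\Lambda$ steps for the first choice. It lasts $c\Lambda/P$ steps, which is of order $\Lambda\sqrt\gamma$, for the second. When the second choice is unavailable, $\Lambda\sqrt\gamma\le C\sqrt\Lambda$. This proves the first assertion.

For the second, take $\mu$ to be a small absolute multiple of $k^{-2}+\sqrt\gamma/k$. By (3), $f(x_0)-f^*\ge\mu D^2/8$. ∎

In view of (2), one might expect $\|x_0-x^*\|$ to replace $D$ in Theorem 6, as it does for $\gamma=0$ by [12]. This is false for every positive $\gamma$.

**Theorem 10 (failure of convergence).** For every $\gamma\in(0,L]$ there is a convex $\gamma$-smooth function $f:\mathbb R^5\to\mathbb R$ that attains its minimum $f^*=0$, such that Algorithm 1 started at $0$ satisfies

$$f(x_k)\ge\tfrac12\quad\text{for all }k\ge0,\qquad\|x_k\|\to\infty .$$

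*Proof.* See Appendix E. ∎

**Remark 11.** The ratio $\gamma/L$ in Theorem 10 is arbitrary, so shortening the step by a fixed factor does not restore convergence. Classical AGD satisfies (2) on the same function. The failure is caused by the restarts.

## 4. Conclusion

We have determined the worst-case rate of the coordinatewise restart of [12]. On bounded level sets it passes from the rate of AGD to that of gradient descent as the coupling increases. Under (3), the accelerated complexity holds uniformly precisely when $\gamma=O(\mu)$. Without bounded level sets there is no general convergence guarantee.

We have not optimized the absolute constants, and we do not claim that the power of $K$ or the logarithms in Theorem 7 are sharp. The examples in Theorem 9 satisfy (3) but are not strongly convex. It also remains open whether the failure in Theorem 10 occurs in dimension two, three or four.

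## Appendix A.

*Proof of Proposition 5.* The case $\gamma=0$ is trivial. Let $\theta=\sqrt\gamma\in(0,1]$ and $e_k=\nabla h(y_{k+1})-\nabla h(y_k)$. In each coordinate we split off a slowly growing part of the momentum. Set $\zeta_s=0$ and

$$\zeta_{k+1}=\begin{cases}0,&g_{k+1}w_{k+1}>0,\\ \min\{|w_{k+1}|,\ (1-\theta)\zeta_k+\theta|w_{k+1}|\},&\text{otherwise.}\end{cases}$$

Let $z_k=\zeta_k\operatorname{sign}(w_k)$ and $r_k=|w_k|-\zeta_k\ge0$. Then $g_kz_k\le0$ by construction, and $g_kz_{k+1}\le0$ by Proposition 3(i).

If $z_{k+1}\neq0$, it has the sign of $u_k$. Monotonicity of $\phi_i'$ therefore gives $e_kz_{k+1}\le(g_{k+1}-g_k)z_{k+1}$. Summation by parts yields

$$\sum_{k=s}^Ne_kz_{k+1}\le g_{N+1}z_{N+1}+\sum_{k=s}^N|g_k|(\zeta_{k+1}-\zeta_k)\le\theta\sum_{k=s}^N|g_kw_{k+1}|\le2\theta\sum_{k\ge s}d_k .\tag{5}$$

Next we bound the remainder. If $g_{k+1}w_{k+1}>0$, then $r_{k+1}^2\le4d_{k+1}$ by Proposition 3(ii). Otherwise $r_{k+1}=(1-\theta)b$, where $b=(|w_{k+1}|-\zeta_k)_+$. Since $b\le r_k+|g_k|$ and $b\le|w_{k+1}|$, we have $b^2\le r_k^2+2|g_kw_{k+1}|$. In both cases,

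$$r_{k+1}^2\le(1-\theta)r_k^2+4d_k+4d_{k+1}.$$

Summing over steps and coordinates and using (4), we obtain $\theta\sum_{k>s}\|r_k\|^2\le\|w_s\|^2+24E_s\le27E_s$. Also $\sum_{k\ge s}\|g_k\|^2\le6E_s$. Since $|u_k-z_{k+1}|=r_{k+1}+|g_k|$ in each coordinate,

$$\sum_{k\ge s}\|u_k-z_{k+1}\|^2\le66E_s/\theta .\tag{6}$$

Let $Z=\sum_{k=s}^N\|e_k\|^2$. Fact 2(i) for $h$, together with (5) and (6), gives

$$Z\le\gamma\sum_{k=s}^N\langle e_k,u_k\rangle\le6\gamma\theta E_s+\gamma\sqrt{66ZE_s/\theta}.$$

Hence $Z\le12\gamma\theta E_s+66\gamma^2E_s/\theta=78\gamma^{3/2}E_s$. Let $N\to\infty$. ∎

## Appendix B.

*Proof of Theorem 6.* Suppose that $s\ge1$, $\Delta>0$ and $E_s\le\Delta$. Let $R$ be the diameter of $\{f\le f^*+\Delta\}$. We show that

$$E_{s+T}\le\Delta/2\qquad\text{whenever}\qquad T\ge C\big(R/\sqrt\Delta+\sqrt\gamma\,R^2/\Delta\big).\tag{7}$$

Smoothness gives $R\ge\sqrt{8\Delta}$. By (4), every $x_k$ with $k\ge s$ lies in this level set, and $\|y_k-x^*\|\le2R$. Write $\delta_k(\ell)=\sum_i\sum_{j=k}^{k+\ell-1}d_j^i$, so that $\sum_{k\ge s}\delta_k(\ell)\le3\ell\Delta$.

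**The kinetic term.** Let $m=\lceil3R/\sqrt\Delta\rceil\le4R/\sqrt\Delta$, and apply Proposition 4(ii) with $\ell=m$. A coordinate that satisfies its hypothesis moves by at least $m\sqrt{4/5}\,|w_k|$ between $x_k$ and $x_{k+m}$. Hence $\|w_k\|^2\le5\delta_k(m)+5R^2/(4m^2)$.

For $s\le k<s+T$ we have $E_{s+T}\le E_{k+1}\le f(y_k)-f^*+\frac13\|w_{k+1}\|^2$. Averaging gives

$$E_{s+T}\le\frac1T\sum_{k=s}^{s+T-1}\big(f(y_k)-f^*\big)+\frac{20R\sqrt\Delta}{T}+\frac\Delta{20}.\tag{8}$$

**The function values.** Fix $k\ge s$, an integer $\ell\ge1$ and a coordinate $i$. Let $\delta,\eta$ be as in Proposition 4. With $e_j$ as in Appendix A, set

$$\Phi_i(t)=\phi_i(t)+t\,\partial_ih(y_k),\qquad X=\sum_{j=k}^{k+\ell-1}|e_j| .$$

In this coordinate $\Phi_i'(y_k)=g_k$, and $|\Phi_i'(y_j)-g_j|\le X$ for $k\le j<k+\ell$.

By symmetry assume $g_k\le0$. Proposition 4(i) gives a first index $q\in[k,k+\ell)$ with $g_q\ge-\eta$. The points $y_k,\dots,y_q$ increase, by Proposition 3(i). Since $\Phi_i'$ is nondecreasing:

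- $\Phi_i'\le0$ on $(-\infty,y_k]$;
- $-\Phi_i'\le|g_j|+X$ on $[y_j,y_{j+1}]$ for $k\le j<q$;
- $-\Phi_i'\le\eta+X$ on $[y_q,\infty)$.

Integrating and using $|g_ju_j|\le2d_j$, we get

$$\Phi_i(y_k)-\Phi_i(t)\le2\delta+(X+\eta)|t-y_k|\qquad(t\in\mathbb R).$$

Take $t$ to be the $i$th coordinate of $x^*$ and sum over $i$. Convexity of $h$ and the Cauchy–Schwarz inequality give

$$f(y_k)-f^*\le2\delta_k(\ell)+2R\Big[\Big(\ell\sum_{j=k}^{k+\ell-1}\|e_j\|^2\Big)^{1/2}+\frac{4\sqrt{\delta_k(\ell)}}{\ell}\Big].$$

By Proposition 5, the average in (8) is at most

$$\frac{6\ell\Delta}T+2R\sqrt{\frac\Delta T}\,\big(9\ell\gamma^{3/4}+7\ell^{-1/2}\big).$$

Choose $\ell=\lfloor\min\{\gamma^{-1/2},R/\sqrt\Delta\}\rfloor\ge1$. The last expression is then at most $6R\sqrt\Delta/T+32R\sqrt{\Delta/(\ell T)}$, and (7) follows from (8).

**Iteration.** Starting at $s=1$, apply (7) with $\Delta=2^{-j}(f(x_0)-f^*)$ for $j=0,1,\dots$. For (i), use $R\le D$ and sum the geometric series. For $0<\epsilon\le f(x_0)-f^*$, this gives $E_k\le\epsilon$ once $k\ge C(D/\sqrt\epsilon+\sqrt\gamma D^2/\epsilon)$. Solving for $\epsilon$ proves (i). For (ii), condition (3) gives $R^2\le8\Delta/\mu$, so each halving takes at most $C(\mu^{-1/2}+\sqrt\gamma/\mu)$ steps. ∎

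## Appendix C.

*Proof of Theorem 7.* After replacing $(M,K,\mu)$ by $(\frac12(M+\mu\,\mathrm{Id}),2K,\frac12\mu)$, we may assume $M_{ii}\ge\mu$. Set $\Gamma=KM$, and suppose that $E_s\le\Delta$ with $s\ge1$ and $\Delta>0$. Let $\tau$ range over the numbers $1,2,4,\dots$ that are at most $1/\mu$, and let $p$ be the number of such values. Define

$$Y(\tau)=\sum_{k\ge s}\|g_{k+\tau}-g_k\|_{\Gamma^{-1}}^2,\qquad B=\max\Big\{1,\ \max_\tau\frac{Y(\tau)}{\tau\Delta}\Big\}.$$

These are finite because $\sum_{k\ge s}\|g_k\|^2\le6\Delta$.

**Step 1: gradients in terms of $B$.** For real $\ell\in(0,1/\mu]$, set $\lambda=1/(p^2B\ell^2)$. We claim that

$$\sum_{k\ge s}\sum_i(g_k^i)^2\min\{1,\lambda/\Gamma_{ii}\}\le C\Delta/\ell .\tag{9}$$

This is clear if $\ell<1$. Otherwise let $\ell'$ be the largest power of two not exceeding $\ell$. Proposition 4(i), for a window of length $\ell'$, gives in each coordinate

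$$|g_k|\le4\sqrt\delta/\ell'+G_k,\qquad G_k:=\max_{0\le j<\ell'}|g_{k+j}-g_k| .$$

Expanding $j$ in binary and applying Cauchy–Schwarz, we have

$$G_k^2\le p\sum_{\tau<\ell'}\ \sum_{0\le b<\ell'/\tau}|g_{k+(b+1)\tau}-g_{k+b\tau}|^2 .$$

Thus $\sum_{k\ge s}\|G_k\|_{\Gamma^{-1}}^2\le p\sum_{\tau<\ell'}(\ell'/\tau)Y(\tau)\le p^2B\ell\Delta$. The left side of (9) is therefore at most $C\Delta/\ell'+2\lambda p^2B\ell\Delta$, which proves the claim.

**Step 2: a scalar inequality.** Fix a coordinate. Put $\hat g=g_{k+\tau}-g_k$, $\hat y=y_{k+\tau}-y_k$ and $\delta=\sum_{j=k}^{k+\tau}d_j$. We claim that

$$\hat g\,\hat y\le\tau d_k+6\tau\sqrt\delta\,|\hat g| .\tag{10}$$

We have $|w_j^2-w_{j+1}^2|=|d_j+3g_jv_j|\le4d_j$. Hence $\big||w_j|-|w_k|\big|\le2\sqrt\delta$ and $|g_j|\le\sqrt{2\delta}$ for $k\le j\le k+\tau$.

If $w_k^2\le5\delta$, it follows that $|\hat y|\le6\tau\sqrt\delta$. Otherwise Proposition 4(ii) applies with $\ell=\tau+1$. The momenta have one sign, so $|\hat y-\tau w_k|\le4\tau\sqrt\delta$. Also $g_{k+\tau}w_k\le0$, so $\hat gw_k\le|g_kv_k|\le d_k$. This proves (10).

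**Step 3: a bound on $B$.** Now let $\hat g,\hat y$ be the full vectors. Fact 2(i), after a diagonal change of variables, gives $\langle\hat g,\hat y\rangle\ge\|\hat g\|_{\Gamma^{-1}}^2$. Strong convexity gives $\langle\hat g,\hat y\rangle\ge\|\hat y\|_M^2$. Therefore

$$\|\hat g\|_{\Gamma^{-1}}^2\le2\langle\hat g,\hat y\rangle-\|\hat y\|_M^2\le2\sum_{\Gamma_{ii}\le\lambda}\hat g^i\hat y^i+K\sum_{\Gamma_{ii}>\lambda}\frac{(\hat g^i)^2}{\Gamma_{ii}} .$$

Apply (10) to the first sum, add over $k\ge s$, and use Cauchy–Schwarz and (9). For an absolute constant $C_1\ge1$ we obtain

$$\frac{Y(\tau)}{\tau\Delta}\le C_1\Big(1+\sqrt{\tau/\ell}+Kp^2B\,\ell/\tau\Big).$$

The choice $\ell=\tau/(2C_1Kp^2)$ gives $B\le Cp\sqrt K+B/2$. Hence $B\le Cp\sqrt K$.

**Step 4: halving the energy.** Apply (9) with $\ell=1/(p\sqrt{BK\mu})$, so that $\lambda=K\mu\le\Gamma_{ii}$ for all $i$. Strong convexity gives

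$$\sum_{k\ge s}\big(f(y_k)-f^*\big)\le\tfrac12\sum_{k\ge s}\|g_k\|_{M^{-1}}^2\le\frac{C\Delta}{\mu\ell}\le CK^{3/4}p^{3/2}\mu^{-1/2}\Delta .$$

Inequality (8) did not use separability, and here $R^2\le8\Delta/\mu$. Thus $E_{s+T}\le\Delta/2$ for $T\ge CK^{3/4}p^{3/2}\mu^{-1/2}$. Iterating proves the theorem. ∎

## Appendix D.

*Proof of Proposition 8.* Constants in $O(\cdot)$ are independent of $A$ and $m$, and $A$ is taken large. Call $-g_k$ the *force*. A coordinate that starts at age $0$ and is not restarted satisfies, for $a\ge1$,

$$w_a=\sum_{j<a}\frac{j(j+1)(j+2)}{a(a+1)(a+2)}\,(-g_j).\tag{11}$$

The weights lie in $[0,1]$ and sum to $(a-1)/4$. Set $\bar\nu=1+1/m$ and

$$\rho(t)=\min\Big\{\bar\nu,\Big(\bar\nu-\frac{16\,t}{mP}\Big)_+\Big\},\qquad W_\omega'(\xi)=\rho(\omega-\xi)-\rho(\omega+\xi).$$

Then $W_\omega$ is a convex function. It describes a corridor of half-width $\omega$.

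**A periodic orbit.** Given $(\nu_j)_{|j|\le m}\in[0,\bar\nu]^{2m+1}$, let $(n_k)$ be the $2P$-periodic sequence with $n_{P-1+j}=\nu_j$ and $n_{-1+j}=-\nu_j$ for $|j|\le m$, and with all other terms zero. Give the first coordinate the force $1+n_k$ and impose restarts at $k\equiv-1\pmod{2P}$. Give the second the force $1-n_k$ and impose restarts at $k\equiv P-1\pmod{2P}$.

By (11), the first coordinate has $u_k=k/4+O(m)$ for $0\le k\le2P-2$, and $u_{-1}=O(1)$. The second has the same increments shifted by $P$. Let $\xi_k$ be the second coordinate of $y_k$ minus the first. Then

$$\xi_{k+1}-\xi_k=P/4+O(m)\qquad(-1\le k\le P-2).$$

Choose the additive constant so that $\xi_{k+P}=-\xi_k$, and set $\omega=\xi_{P-1}=P^2/8+O(mP)$.

The map $(\nu_j)\mapsto(\rho(\omega-\xi_{P-1+j}))$ is continuous and preserves the cube. By Brouwer's theorem it has a fixed point. At that point $n_k=W_\omega'(\xi_k)$ for all $k$, and

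$$\nu_j=\big(\bar\nu-(4+O(1/A))\,|j|/m\big)_+ .\tag{12}$$

In particular $\nu_0=1+1/m$, and $\nu_j<1$ for $j\ne0$. All forces are therefore positive except at the imposed restarts. There the force is $-1/m$ and the momentum is $P/2+O(m)$. The test in Algorithm 1 thus fires exactly at the imposed restarts.

**Entering the orbit from rest.** Take $\nu_j'\in[0,(\bar\nu-5j/m)_+]$ for $1\le j\le m$. Put $n'_{P-1-j}=\nu_j'$ and let the other $n_k'$ vanish. Start both coordinates at $0$ with age $0$. For $0\le k\le P-2$, apply the positive forces $1+\epsilon+n_k'$ and $\frac52-n_k'$.

Choose $\epsilon$ so that the first coordinate has the same momentum $w_{P-1}$ as on the periodic orbit. If $\pi_k$ are the weights in (11) for $a=P-1$, this means

$$\epsilon\,(P-2)/4=\sum_{k=0}^{P-2}\pi_k(n_k-n_k').$$

By (12), the terms with $k=P-1-j$ and $1\le j\le m$ are nonnegative. For $j\le m/5$ they are at least $j/(4m)$, so together they contribute at least $m/200$. The only other nonzero terms have $k<m$ and contribute $O(m/A^3)$. The whole sum is $O(m)$. Hence $0\le\epsilon=O(1/A)$.

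Let $\xi_k'$ be the difference of the two coordinates in this phase, shifted so that $\xi'_{P-1}=\omega$. Its increments are $3k/8+O(m)$, so

$$\omega-\xi'_{P-1-j}=\tfrac38\,j\,(P-j/2)+O(mj)\qquad(1\le j\le P-1).\tag{13}$$

For $j\le m$ this is at least $5jP/16$. The continuous map $(\nu_j')\mapsto(\rho(\omega-\xi'_{P-1-j}))$ therefore preserves the chosen box, and it has a fixed point. For every $j$, the quantity (13) lies between $jP/6$ and $P^2/5$, whereas $2\omega=P^2/4+O(mP)$. At the fixed point we thus have $n_k'=W_\omega'(\xi_k')$ for all $0\le k\le P-2$.

**The function.** Define

$$F(z_1,z_2)=-z_1-z_2+W_\omega(z_2-z_1+\xi_0')+\chi_1(z_1)+\chi_2(z_2).$$

Here $\chi_1'=-\epsilon$ and $\chi_2'=-\frac32$ up to the respective coordinates of $y_{P-2}$. Each derivative then rises linearly to zero over an interval of length $P/10$, and remains zero.

Both coordinates of $u_{P-2}$ exceed $P/5$, so $y_{P-1}$ lies beyond these intervals. At step $P-1$ the second coordinate restarts, and the state then coincides with that of the periodic orbit. The only backward moves of $y_k$ have length $1/m$, and each follows a much longer forward move. So the terms $\chi_i$ never act again.

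Algorithm 1 therefore follows the trajectory just constructed. Its velocities and momenta are nonnegative and at most $5P/8+O(m)$, which proves (iii).

The coupling term is $32/(mP)$-smooth, and each $\chi_i$ is $15/P$-smooth. Every gradient has the form $-(1+\nu+\epsilon_1,\,1-\nu+\epsilon_2)$ with $|\nu|\le\frac65$ and $0\le\epsilon_i\le\frac32$. The entries of a balanced vector differ by at most a third of their sum. This proves (i).

Finally, (13) places $\xi_0'$ at distance at least $cP^2$ from $\pm\omega$, and the two intervals above lie in $[cP^2,P^2]$. This proves (ii). ∎

## Appendix E.

*Proof of Theorem 10.* The construction runs in stages. In each stage, Proposition 8 keeps one pair of coordinates slow while another pair travels far away. The pairs then exchange roles. A fifth coordinate makes the functions used in earlier stages inactive.

Fix $F$ from Proposition 8 with $m\ge1/\gamma$, and write $F=\operatorname{env}q$ by Fact 2(iii). Every subgradient of $q$ is a gradient of $F$, by Fact 2(ii). Let $\Lambda_j=\Lambda_0^{(3/2)^j}$ for $j\ge-1$, and set

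$$\alpha_j=\Lambda_j^{-1},\quad\beta_j=\Lambda_j^{-2.25},\quad\sigma_j=\Lambda_j^{-1.92},\quad T_j=\lceil\Lambda_j^{1.9}\rceil,\quad R_j=\Lambda_j^{31/30}.$$

In this proof constants may depend on $\gamma$, and $o(1)$ tends to zero as $\Lambda_0\to\infty$, uniformly in $j$. We fix $\Lambda_0$ sufficiently large.

Write $x=(s_0,s_1,r)\in\mathbb R^2\times\mathbb R^2\times\mathbb R$, and define $s_{j+2}=-s_j$. Let $k_0=0$ and $k_{j+1}=k_j+T_j$. Stage $j$ consists of the steps $k_j\le k<k_{j+1}$, and its *points* are the corresponding $x_{k+1}$. Put $p_j=x_{k_j}$ and

$$\psi_j(x)=c_j+Q_j(s_j)-\beta_j\langle\mathbf 1,s_{j+1}\rangle-\sigma_jr,\qquad Q_j(s)=\alpha_j^2\,q\big((b_j-s)/\alpha_j\big).$$

The function $\psi_j$ is convex and $O(\alpha_j)$-Lipschitz, and

$$Q_j(s+b)\ge Q_j(s)+\tfrac12\alpha_j\langle\mathbf 1,b\rangle\qquad\text{for balanced }b.\tag{14}$$

Run Algorithm 1 from $0$, using the gradient of $\operatorname{env}\psi_j$ in stage $j$. In the variables $(s_j,s_{j+1},r)$ this gradient is

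$$\big(-\alpha_j\nabla F((b_j-s_j)/\alpha_j),\ -\beta_j\mathbf 1,\ -\sigma_j\big).$$

Take $b_0=0$ and $b_j=s_j(y_{k_j})+\alpha_j\nabla F(0)$ for $j\ge1$. Choose the constants $c_j$ so that

$$\psi_0(0)=1,\qquad\psi_{j+1}(p_{j+1})=\psi_j(p_{j+1})-\Lambda_j^{-1.9}.$$

We first describe this trajectory, and then show that a single function generates it.

**Step 1: the trajectory.** The following statements hold by induction on $j$.

(a) *The pair $s_j$ is sl* When $j\ge1$, it enters stage $j$ with momentum $(\frac14+o(1))\beta_{j-1}T_{j-1}$ in each coordinate, by (b) for the previous stage. By Proposition 8(ii), its first gradient is $-\alpha_j\nabla F(0)$, which is positive and much smaller. Both coordinates therefore restart, at the point $b_j$. From then on, and from the outset when $j=0$, the variable $(b_j-s_j)/\alpha_j$ follows the trajectory in Proposition 8. Thus $s_j$ moves by $O(\alpha_j)$ per step.

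(b) *The pair $s_{j+1}$ accelerates.* It enters stage $j$ with ages $O(1)$ and nonnegative momenta of size $O(\alpha_{j-1})$. For $j\ge1$ this follows from (a) and $s_{j+1}=-s_{j-1}$. Its force is positive, so it is not restarted. Solving the momentum recursion shows that, at step $k_j+t$, each coordinate has velocity

$$\beta_jt/4+O\big(\beta_j+\alpha_{j-1}(t+1)^{-3}\big).\tag{15}$$

(c) *The coordinate $r$ is never restarted.* Its forces are positive and nonincreasing. Its velocity at step $k$ of stage $j$ thus lies between $\sigma_j(k+3)/4$ and $\sum_l\sigma_lT_l=o(1)$. In the first $t$ steps of the stage it increases by at least $\sigma_jt(k_j+t)/8$.

All velocities are therefore $o(1)$. We also have $\beta_jT_j^2=(1+o(1))R_{j+1}$ and $\alpha_jT_j=o(R_j)$. Hence, after $t$ steps of stage $j$, where $0\le t\le T_j$,

$$s_j=\tfrac18R_j\mathbf 1+o(R_j)\quad(j\ge1),\qquad\|s_{j+1}\|=O(R_{j-1}+\beta_jt^2).\tag{16}$$

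In stage $0$ we have $\|s_0\|=o(R_0)$.

Along stage $j$, the value of $\psi_j$ changes by $O(\alpha_j+\alpha_j^2T_j+\sigma_jT_j)=O(\Lambda_j^{-0.02})$. These changes and the offsets $\Lambda_j^{-1.9}$ have sum $o(1)$. Therefore

$$\tfrac34\le\psi_j\le\tfrac54\quad\text{at }p_j\text{ and at all points of stage }j.\tag{17}$$

**Step 2: adjacent stages.** Let $H_j=\psi_{j+1}-\psi_j$. Up to a constant,

$$H_j=\big[Q_{j+1}(s_{j+1})+\beta_j\langle\mathbf 1,s_{j+1}\rangle\big]+\big[\beta_{j+1}\langle\mathbf 1,s_j\rangle-Q_j(s_j)\big]+(\sigma_j-\sigma_{j+1})\,r .$$

We claim that

$$H_j\le-\Lambda_j^{-1.9}\text{ at the points of stage }j,\qquad H_j\ge\Lambda_j^{-1.9}\text{ at the points of stage }j+1.\tag{18}$$

Consider the last $t$ steps of stage $j$, where $1\le t<T_j$. By (15), the displacement of $s_{j+1}$ is a multiple of $\mathbf 1$ with entries at least $c\beta_jT_jt$, plus an error $O(\beta_jt+\alpha_{j-1}t/T_j)$. The error is relatively $o(1)$, so the displacement is balanced.

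By (14), the first bracket increases by at least $c\alpha_{j+1}\beta_jT_jt\ge c\Lambda_j^{-1.85}t$. By (a), the second changes by $O(\Lambda_j^{-2}t)$. The last term increases. Since $H_j(p_{j+1})=-\Lambda_j^{-1.9}$, the first part of (18) follows.

Now consider the first $t\ge1$ steps of stage $j+1$.

- The first step of $s_{j+1}$ is balanced and raises the first bracket by at least $c\Lambda_j^{-1.85}$. Each later step changes that bracket by $O(\alpha_{j+1}^2)=O(\Lambda_j^{-3})$.
- By (15), $s_j=-s_{j+2}$ moves by $-z\mathbf 1+O(\beta_{j+1}t+\alpha_j)$ for some $z\ge0$. By (14), the move $-z\mathbf 1$ does not lower the second bracket. The error changes it by $O(\Lambda_j^{-3}t+\Lambda_j^{-2})$.
- By (c), the last term increases by at least $c\sigma_j\sigma_{j+1}T_jt\ge c\Lambda_j^{-2.9}t$.

The total increase is at least $c\Lambda_j^{-1.85}$, which proves the second part of (18).

**Step 3: later functions are inactive.** Let $i\ge1$, and let $x$ be either $0$ or a point of a stage $j\le i-2$. By (16), the vector $s_i(p_i)-s_i(x)=\frac18R_i\mathbf 1+o(R_i)$ is balanced. The linear terms of $\psi_i$ differ between $x$ and $p_i$ by $O(\sigma_ik_i)=o(1)$. By (14) and (17),

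$$\psi_i(x)\le2-c\,\alpha_iR_i=2-c\Lambda_i^{1/30}\le0 .\tag{19}$$

**Step 4: earlier functions are inactive.** Let $x$ be the point reached after $t$ steps of stage $j$, where $j\ge i+2$ and $i\ge0$. By (c), its last coordinate satisfies $r\ge c(\Lambda_{j-1}^{1.88}+\sigma_jt^2)$. Comparison with (16) gives

$$\|s_l\|=O\big(\Lambda_{l-1}^{-0.33}\,r\big)\qquad(l=j,\ j+1).$$

Choose the index $l\in\{j,j+1\}$ with the parity of $i$, so that $s_i=\pm s_l$.

If $l=i+2$, then $l=j$, and $-s_i=s_j$ is balanced by (16). Hence $Q_i(s_i)\le Q_i(0)$. Otherwise $l\ge i+4$, and

$$Q_i(s_i)-Q_i(0)=O\big(\alpha_i\Lambda_{i+3}^{-0.33}\,r\big)=O\big(\Lambda_i^{-2.1}r\big)=o(\sigma_ir).$$

In both cases $\beta_i\|s_{i+1}\|=o(\sigma_ir)$. We also have $\psi_i(0)\le1$, by (19) and the choice of $c_0$. Therefore

$$\psi_i(x)\le1-\tfrac12\sigma_ir\le1-c\Lambda_i^{0.9}\le0 .\tag{20}$$

**Step 5: a single function.** Set

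$$\psi=\max\{0,\ \sup_j\psi_j\},\qquad f=\operatorname{env}\psi .$$

Since $\psi_j(0)\le1$, the function $\psi$ is finite, convex and $O(\alpha_0)$-Lipschitz. At $x^*=(0,0,1/\sigma_0)$ we have $\psi_0(x^*)=0$ and $\psi_j(x^*)\le\psi_j(0)\le0$ for $j\ge1$. Thus $f$ is convex and $\gamma$-smooth, and it attains its minimum $0$ at $x^*$.

Let $k$ be a step of stage $j$, let $g_k$ be the gradient used there, and set $\hat x=y_k-g_k/\gamma$. By Fact 2(ii), $g_k\in\partial\psi_j(\hat x)$. Also $\|\hat x-x_{k+1}\|=O(\alpha_j)$.

Passing from $x_{k+1}$ to $\hat x$ changes $H_j$ by $O(\Lambda_j^{-2})$ and, if $j\ge1$, changes $H_{j-1}$ by $O(\Lambda_{j-1}^{-2})$. Both changes are smaller than the margins in (18). Every $\psi_i$ changes by $o(1)$. Thus (17)–(20) give $\psi(\hat x)=\psi_j(\hat x)$.

Since $\psi\ge\psi_j$, it follows that $g_k\in\partial\psi(\hat x)$. Hence $g_k=\nabla f(y_k)$, and the constructed sequence is exactly the run of Algorithm 1 on $f$.

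Finally, the Lipschitz bound gives $f\ge\psi-O(\alpha_0^2/\gamma)$, so (17) yields $f(x_k)\ge\frac12$ for all $k$. By (c), the last coordinate of $x_k$ tends to infinity. ∎
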